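# A Characterization of Learnability with Indirect Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass classification when the label is observed only through an unknown, instance-dependent transition from a known class. Wang, Ning and Roth gave sufficient conditions for learning in this model, with error of order $\sqrt{\log m/m}$ from $m$ examples. We give a necessary and sufficient condition for distribution-free learning, valid for every hypothesis class and every transition class. The Natarajan dimension must be finite, and the transitions must satisfy a geometric condition that we call *separation of finite order*. Every learnable problem can then be learned with error $O(\log m/m)$. The bound tolerates misspecification, and for small target error it is optimal in the worst case up to a universal constant. We also exhibit a learnable problem for which no annotation loss satisfies the earlier conditions.

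## 1 Introduction

In many classification tasks the gold label is hidden, and the learner sees an annotation whose distribution depends on it. Noisy labels [2] and sets of candidate labels [3] are the standard examples.

Wang, Ning and Roth [1] describe the learner's knowledge of this dependence by a *transition class* $\mathcal T$. Their main theorem assumes an annotation loss with values in $[0,b]$, finite weak VC-major dimension $d_\ell$ and identifiability level $\eta>0$. It bounds the error of empirical risk minimization by

$$O\left(\frac b\eta\sqrt{\frac{d_\ell\log(em/d_\ell)+\log(1/\delta)}{m}}\right).\tag{1}$$

They verify identifiability through *separation*: at each instance, different labels must induce annotation distributions that are far apart. Their conditions are sufficient, but they do not determine which problems are learnable. Faster rates and misspecified models are left open in [1].

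Our goal is to determine exactly which problems are learnable, and how fast. The contributions are as follows.

1. We prove that a problem is learnable if and only if its Natarajan dimension $d$ is finite and it has separation of finite order (Theorems 4.2 and 5.2). Nothing is assumed about the complexity or convexity of $\mathcal T$.
2. We prove that every learnable problem with $c$ labels admits error $O\big(\tau\,(d\log(ecm/d)+\log(1/\delta))/m\big)$, where $\tau$ is the number of examples needed to compare two hypotheses. We give a matching lower bound (Proposition 4.6). When the conditions of [1] hold with a common $\eta$, we essentially square the bound (1) (Proposition 4.4).
3. We show that the conditions of [1] are not necessary, whichever loss is chosen (Proposition 5.6), and that no instance-by-instance notion of separation characterizes learnability (Example 5.5).

The proofs are in the appendix.

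## 2 Related Work

**Specific Supervision Signals.** Rates of order $\log m/m$ are known for Massart noise [2] and for superset labels with small ambiguity degree [3]. The logarithm is necessary for rich classes under noise [2], although it can be removed with gold labels [4]. Multi-instance supervision is studied in [5]. Hanneke et al. [6] characterize learning from one of several correct answers. That is a different model, in which learnable classes can have polynomially slower rates. Theorem 4.2 rules this out in the present model.

**General Frameworks.** The closest work after [1] is by Wu, Grama and Szpankowski [7], who study online learning with a noise distribution chosen adversarially in each round. They reduce learning to pairwise comparisons on disagreement points, an idea that we also use. They obtain $O(\log^2|\mathcal H|/\lambda)$ mistakes when the convex sets of possible annotation distributions have squared Hellinger gap $\lambda$. Convexity costs no generality in their model. Here the transition is a fixed function whose values at different instances may be coupled, and a convex gap is not necessary. Another route to fast rates is to estimate the annotation distribution, for instance by $\rho$-estimation [8], which needs a model of bounded complexity. Example 5.5 gives a learnable problem to which neither approach applies.

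**Testing.** Consistent estimation and composite testing have abstract characterizations in terms of topologies, convex hulls and gaps on finite blocks of observations [9, 10, 11]. Closest in spirit to Theorem 5.2 is the characterization of constant-sample testable Boolean properties under the uniform distribution by Blais and Yoshida [12]; see also [13]. Our criterion is distribution-free and involves only pairwise inner products.

We borrow several tools. The tournament is due to Le Cam and Birgé [14, 15], and the cover built from unlabeled data is as in [16]. Maximal weakly correlated families come from statistical query learning [17], and minimum-distance tests from [18]. Enumerating all annotations of a fixed sample is a device from property testing [19]. Our lower bound adapts the sparse construction of [2].

## 3 Preliminaries

The instance, label and annotation spaces are $\mathcal X,\mathcal Y,\mathcal O$, with finite $c=|\mathcal Y|\ge2$ and $s=|\mathcal O|\ge2$. We take $\mathcal X$ countable to avoid questions of measurability. For general $\mathcal X$ the same proofs apply provided that the suprema and selections in them are measurable. The letter $C$ denotes a universal constant, which may change between occurrences.

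A *problem* consists of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with at least two elements and a nonempty class $\mathcal T$ of transitions. A *transition* $T$ assigns a distribution $(T(x))_y$ on $\mathcal O$ to every $x$ and $y$. The *induced hypothesis* $f=T\circ h$ is the function $f(x,o)=(T(x))_{h(x)}(o)$. For a distribution $D$ on $\mathcal X$, put

$$P_{D,f}(x,o)=D(x)f(x,o),\qquad \langle u,w\rangle_D=\mathbb E_{x\sim D}\sum_{o\in\mathcal O}u(x,o)w(x,o).$$

Thus the mean of $u$ under $P_{D,f}$ is $\langle u,f\rangle_D$. We write $\|\cdot\|_D$ for the associated norm.

The learner knows $\mathcal H$ and $\mathcal T$ and receives independent examples from $P_{D,T_0\circ h_0}$, where $D$, $h_0\in\mathcal H$ and $T_0\in\mathcal T$ are unknown. The error of a classifier is $R(h)=D(h\ne h_0)$.

Let $m(\epsilon,\delta)$ be the least sample size at which some learner, possibly randomized and improper, has error at most $\epsilon$ with probability at least $1-\delta$ for all $D,h_0,T_0$. The problem is *learnable* if $m(\epsilon,\delta)<\infty$ for all $\epsilon,\delta\in(0,1)$. The formal definition in [1] asks only for convergence under each distribution. We characterize the uniform (PAC) notion, which is what (1) provides when $\eta$ is common to all distributions.

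The *Natarajan dimension* $d\ge1$ is the largest size of a set on which two distinct labels can be chosen at each point so that $\mathcal H$ realizes every combination. For $m\ge d$ we abbreviate

$$\Lambda=d\log(ecm/d)+\log(1/\delta).$$

Finally, we recall the conditions of [1]. Let $\ell(h(x),T,(x,o))\in[0,b]$ be an annotation loss, with expectation $R_{\mathcal O}(T\circ h)$.

- **[C1]** For every $u$, the sets $\{(x,o):\ell(h(x),T,(x,o))>u\}$, indexed by $(h,T)$, have VC dimension at most $d_\ell$. We take $1\le d_\ell<\infty$.
- **[C3]** For some $\eta>0$ and all $h,T$, we have $R_{\mathcal O}(T\circ h)-\inf_{T'}R_{\mathcal O}(T'\circ h_0)\ge\eta R(h)$.

Their condition [C2], that $h_0$ minimizes the annotation risk, follows from [C3].

## 4 General Learnability Conditions

This section splits learnability into the complexity of $\mathcal H$ and the cost of comparing two of its members. Section 5 describes the second quantity geometrically.

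**Definition 4.1 (Testing number).** For distinct $h,h'\in\mathcal H$, let $A(h,h')=\{x:h(x)\ne h'(x)\}$. A *scenario* for this pair is a triple $(D,T,g)$ with $D$ supported on $A(h,h')$, $T\in\mathcal T$ and $g\in\{h,h'\}$. A *test*, possibly randomized, receives independent examples from $P_{D,T\circ g}$ and returns $h$ or $h'$. It is correct if it returns $g$.

The *testing number* $\tau\in\{1,2,\dots,\infty\}$ is the least $n$ such that every pair has a test on $n$ examples that is correct with probability at least $2/3$ in every scenario.

**Theorem 4.2.** A problem is learnable if and only if both of the following hold.

- **[L1] (Complexity)** $d<\infty$.
- **[L2] (Testability)** $\tau<\infty$.

Quantitatively, $m(1/6,1/6)\ge\max\{d/3,\tau-1\}$. Conversely, under [L1] and [L2] there is a learner with output $\hat h\in\mathcal H$ and the following guarantee. Suppose $m\ge d$ examples are drawn from an arbitrary law $P$ on $\mathcal X\times\mathcal O$ with marginal $D$. Fix any $h_0\in\mathcal H$ and $T_0\in\mathcal T$, and let $\xi=\|P-P_{D,T_0\circ h_0}\|_{\rm TV}$. Then, with probability at least $1-\delta$,

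$$R(\hat h)\le C\tau\left(\xi+\frac{d\log(ecm/d)+\log(1/\delta)}{m}\right).\tag{2}$$

In particular,

$$m(\epsilon,\delta)\le C\,\frac{\tau}{\epsilon}\left(d\log\frac{c\tau}{\epsilon}+\log\frac1\delta\right).\tag{3}$$

Hence learning at one constant accuracy already implies learning at rate $O(\log m/m)$. No problem in this model has minimax rate $m^{-1/2}$.

**Remark 4.3 (Misspecification).** The learner does not need to know $\xi$, so (2) covers a true transition outside $\mathcal T$. It also covers an arbitrary law of $(X,Y)$ with $O\sim(T_0(X))_Y$. In that case $\xi\le\mathbb P(h_0(X)\ne Y)$ for each $h_0\in\mathcal H$, so

$$\mathbb P(\hat h(X)\ne Y)\le(1+C\tau)\,\mathbb P(h_0(X)\ne Y)+C\tau\Lambda/m.$$

The term $\tau\xi$ in (2) cannot be improved in general. Suppose the annotation reveals the label with probability $\lambda$ and is otherwise blank, so that $\tau\le3/\lambda$. Take two hypotheses that differ only at a point of mass $\mu$. Making that point always blank gives a law at distance $\xi=\lambda\mu$ from both models. Every output is at distance at least $\mu/2\ge\tau\xi/6$ from one of the two hypotheses.

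Under the conditions of [1], the complexity of the loss enters the bound additively.

**Proposition 4.4 (Fast rate from an annotation loss).** Suppose a loss with values in $[0,b]$ satisfies [C1], and satisfies [C3] with the same $\eta$ for all $D,h_0,T_0$. Then $d\le Cd_\ell b^2/\eta^2$, and there is a learner for which (2) is replaced by

$$R(\hat h)\le C\,\frac{b^2}{\eta^2}\left(\xi+\frac{d_\ell+\Lambda}{m}\right).\tag{4}$$

To compare this with (1), let $\bar d=\max\{d_\ell,d\log_2c\}$. For $\xi=0$ and $m\ge\bar d$, the bound (4) is at most a constant times the *square* of (1) evaluated at $\bar d$. The general estimate for $d_\ell$ in [1, Proposition 4.3] is itself at least $\bar d$.

**Remark 4.5 (A common $\eta$ is needed).** If [C3] is assumed only for the true distribution, the square root cannot be removed. Let $\mathcal X=\{x_1,x_2\}$ and $D(x_1)=\epsilon\le1/4$, and let $h_+,h_-$ differ only at $x_1$. Let $T_\pm$ emit a sign with mean $0$ at $x_1$ and mean $\pm\epsilon$ at $x_2$. Give $(h_\alpha,T_\beta)$ the loss $\mathbf 1\{\alpha\ne\beta\}$ at $x_1$ and $\mathbf 1\{o\ne\beta\}$ at $x_2$.

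Both truths $(h_+,T_+)$ and $(h_-,T_-)$ satisfy [C3] with $\eta=1-\epsilon$, and their laws have KL divergence $O(\epsilon^2)$. For $\epsilon\asymp m^{-1/2}$, every learner therefore has error at least $\epsilon/2$ with constant probability under one of them.

**Proposition 4.6 (Optimality).** For all $d\ge1$, $c\ge2$ and $0<\theta\le1/2$, there is a problem with Natarajan dimension $d$, with $c$ labels and with $\tau\le10/\theta^2$, such that

$$m(\epsilon,\delta)\ge\frac{d\log(c/\epsilon)+\log(1/\delta)}{C\theta^2\epsilon}\qquad\text{for }\epsilon\le2^{-18},\ \delta\le1/16.$$

It satisfies the assumptions of Proposition 4.4 with $b=1$, $\eta=\theta/2$ and $d_\ell\le d\log_2c$.

Thus, among problems with parameters $d,c$ and testing number at most $t$, where $t\ge40$, the largest sample complexity is

$$\Theta\left(\frac t\epsilon\Big(d\log\frac c\epsilon+\log\frac1\delta\Big)\right)\qquad\text{for }\epsilon\le\min\{1/t,2^{-18}\},\ \delta\le1/16.$$

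The factor $b^2/\eta^2$ in (4) is optimal as well.

## 5 Separation of Finite Order

Condition [L2] quantifies over all tests. We now replace it by a condition on the transitions themselves, and compare that condition with earlier ones.

### 5.1 Learning by Separation of Finite Order

**Definition 5.1.** A *contrast* of the pair $(h,h')$ is a function $\Delta=T\circ h-T'\circ h'$ with $T,T'\in\mathcal T$. For $N\ge2$, the *separation degree of order $N$* is

$$\gamma_N=\inf_{h\ne h'}\ \inf_D\ \inf_{\Delta_1,\dots,\Delta_N}\ \max_{a\ne a'}\ \langle\Delta_a,\Delta_{a'}\rangle_D.$$

Here $D$ ranges over finitely supported distributions on $A(h,h')$, and the $\Delta_a$ are contrasts of $(h,h')$, with repetitions allowed. The problem has *separation of finite order* if $\gamma_N>0$ for some $N$.

In words, among any $N$ contrasts of a pair, two must be positively correlated. Taking $D$ to be a point mass and all contrasts equal shows that

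$$\gamma_2\le\gamma_3\le\dots\le\gamma_\star:=\inf_{h\ne h'}\ \inf_{x\in A(h,h')}\ \inf_\Delta\ \sum_o\Delta(x,o)^2\le2.$$

The number $\gamma_\star$ is the separation degree of [1], with squared Euclidean distance in place of KL divergence. It requires each contrast to be long. Separation of finite order also forbids large families of contrasts that point in unrelated directions.

**Theorem 5.2 (Characterization).** A problem is learnable if and only if $d<\infty$ and $\gamma_N>0$ for some $N$. More precisely:

1. If $\gamma_N>0$, then $\tau\le\lceil32\log(6N)/\gamma_N^2\rceil$. If also $d<\infty$, there is a learner for which (2) is replaced by
$$R(\hat h)\le\frac C{\gamma_N^2}\left(\xi+\frac{\log N+\Lambda}{m}\right).$$
2. If $\tau<\infty$, then $\gamma_N\ge1/(72s\tau^2)$ for $N=864\,\tau^3s^\tau$.

The equivalence loses only polynomial factors. The quantity $\kappa=\inf\{\log(6N)/\gamma_N^2:\gamma_N>0\}$ satisfies $\tau/C\le\kappa\le Cs^2\tau^5\log s$.

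### 5.2 Separation by Pointwise Distance

When the transitions have bounded complexity, the criterion becomes pointwise. This gives an exact form of the separation theorem of [1], and it does not require the loss to be bounded.

**Proposition 5.3.** Suppose the cross-entropy loss $-\log(T\circ h)(x,o)\in[0,\infty]$ satisfies [C1]. Then $\gamma_N\to\gamma_\star$, and the problem is learnable if and only if $\gamma_\star>0$.

KL divergence cannot replace $\gamma_\star$ here. Consider two constant hypotheses and a known transition that reveals the label with probability $1/x$ at $x\in\{1,2,\dots\}$ and is otherwise blank. The KL separation is infinite, but $\gamma_\star=0$.

**Example 5.4 (Convex separation).** Suppose that $\sum_o\sqrt{p(o)q(o)}\le1-\lambda$ whenever $p$ and $q$ lie in the convex hulls of $\{(T(x))_y:T\in\mathcal T\}$ and $\{(T(x))_{y'}:T\in\mathcal T\}$, for any $x$ and $y\ne y'$. Conditionally on $n$ instances, the Le Cam–Birgé test has error at most $(1-\lambda)^n$ [14, Chapter 16]. Hence $\tau\le3/\lambda$, and (2) gives error $C(\xi+\Lambda/m)/\lambda$. This classical case is the i.i.d. counterpart of the setting of [7].

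### 5.3 Separation without an Annotation Loss

**Example 5.5 (Unknown code).** Let $\mathcal X=\{1,2,\dots\}$, $\mathcal Y=\{0,1\}$ and $\mathcal O=\{\pm1\}$. For $\sigma\in\{\pm1\}^{\mathcal X}$, let $T_\sigma$ annotate label $0$ at $x$ by $\sigma_x$, and label $1$ by a fair coin. Let $\mathcal T$ consist of all $T_\sigma$.

(a) Let $\mathcal H$ consist of the two constant hypotheses. Up to sign, the contrasts are $\Delta(x,o)=\sigma_xo/2$. Rows of Hadamard matrices give arbitrarily large orthogonal families under uniform distributions. So $\gamma_N\le0$ for all $N$, and the problem is not learnable.

(b) Let $\mathcal H$ consist of the zero hypothesis and the indicators $h_x$ of single points. A disagreement set has at most two points. On it there are at most four contrasts, each of squared norm $1/2$. So $\gamma_5=1/2$, and the problem is learnable at rate $O(\log m/m)$.

Both problems have $d=1$ and $\gamma_\star=1/2$. At every instance they have the same possible labels and the same possible annotation distributions, so no criterion based on these data decides learnability. In (b), the convex hulls of Example 5.4 intersect, and the induced hypotheses shatter all of $\mathcal X$. The next result shows that a better choice of loss cannot bring (b) within the theorem of [1].

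**Proposition 5.6.** In Example 5.5(b), fix any $D$ with full support. No bounded annotation loss satisfies [C1] and also satisfies [C3] for every $(h_0,T_0)$. This holds even if $\eta$ may depend on $(h_0,T_0)$.

## 6 Conclusion and Future Work

Finite Natarajan dimension and separation of finite order together characterize distribution-free learning with indirect supervision. Whenever they hold, the error decays at rate $O(\log m/m)$, even if the transition cannot be estimated.

Several questions remain. Our upper bound (3) has $\log(c\tau/\epsilon)$ where the lower bound has $\log(c/\epsilon)$, which leaves a gap when $\epsilon$ is much larger than $1/\tau$. The lower bound is a worst-case statement, and individual problems may be easier. We have not optimized the polynomial relation between $\tau$ and $\kappa$. Finally, our learners are not computationally efficient in general.

## 7 Appendix

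### 7.1 Standard Tools

Besides the inequalities of Hoeffding and McDiarmid, we use the following facts.

**(F1)** [20] For $m\ge d$, the class $\mathcal H$ has at most $\sum_{i\le d}\binom mi\binom c2^i\le(ec^2m/d)^d$ restrictions to any set of at most $m$ points.

**(F2)** [21] Suppose a family of sets has at most $\Pi$ traces on any $2n$ points, and $n\epsilon\ge8$. The probability that $n$ independent points miss some member of mass greater than $\epsilon$ is at most $2\Pi\,2^{-n\epsilon/2}$.

**(F3)** [22] Under every probability measure, the $L^2$ covering numbers of a class of sets of VC dimension at most $k$, where $k\ge1$, are bounded by a function of $k$ and the radius alone. For any points $z_1,\dots,z_n$ and independent uniform signs $\sigma_i$, the class satisfies $\mathbb E\sup_S|\sum_i\sigma_i\mathbf 1_S(z_i)|\le C\sqrt{kn}$.

Now take a loss in $[0,b]$ satisfying [C1]. Writing $\ell=\int_0^b\mathbf 1\{\ell>u\}\,du$ and then symmetrizing gives a universal constant $K$ such that

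$$\mathbb E\sup_\ell\Big|\sum_{i=1}^n\sigma_i\ell(z_i)\Big|\le Kb\sqrt{d_\ell n},\qquad \mathbb EZ\le Kb\sqrt{d_\ell/n}.\tag{5}$$

Here $Z=\sup_{h,T}|\widehat R_{\mathcal O}(T\circ h)-R_{\mathcal O}(T\circ h)|$, and $\widehat R_{\mathcal O}$ is the empirical annotation risk on $n$ examples.

**(F4)** (Fano) Suppose each possible output succeeds on a set of targets of prior mass at most $p<1$. Then the success probability is at most $(I+\log2)/\log(1/p)$, where $I$ is the mutual information between target and sample. This follows by applying data processing to the success event.

**(F5)** (Bretagnolle–Huber; see [23]) The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

### 7.2 Proof of Theorem 4.2

All our upper bounds come from one lemma. Let $v\ge0$ and $0<\rho\le1$. We say that a problem has *$(v,\rho)$-robust tests* if every pair has, for every $n\ge1$, a test on $n$ examples with the following property. In every scenario, with probability at least $1-e^{v-\rho n}$ over the sample and the test's random seed, the test is correct on every sample obtained by changing at most $\rho n$ annotations.

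**Lemma 7.1.** Suppose $d<\infty$ and the problem has $(v,\rho)$-robust tests. In the setting of (2), there is a learner with output in $\mathcal H$ such that, with probability at least $1-\delta$,

$$R(\hat h)\le\frac1\rho\left(4\xi+\frac{6v+360\Lambda}{m}\right).$$

*Proof.* Since $\Lambda\ge1$, we may assume $m\ge2$. Put

$$n=\lfloor m/2\rfloor\ge m/3,\qquad \Pi=(ec^2m/d)^d,\qquad L=\log(8\Pi/\delta).$$

Then $2\le L\le5\Lambda$.

*The learner.* Choose one hypothesis for each restriction of $\mathcal H$ to the first $n$ instances, and call the resulting set $\mathcal G$. By (F1), $|\mathcal G|\le\Pi$.

For $g,g'\in\mathcal G$, let $n(g,g')$ be the number of the next $n$ examples on whose instances $g$ and $g'$ disagree. For each unordered pair with $n(g,g')>0$, run its test on those examples, and say that the returned hypothesis *beats* the other. Define

$$w(g)=\max\{n(g,g'):g'\text{ beats }g\},$$

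with $\max\emptyset=0$. Output a minimizer $\hat h$ of $w$.

*Step 1: the cover.* Let $g_0\in\mathcal G$ agree with $h_0$ on the first $n$ instances. Apply (F2) to the sets $\{h\ne h_0\}$. Except with probability $2\Pi\,2^{-2L}\le\delta/4$,

$$D(g_0\ne h_0)\le4L/n.$$

Condition on a first half of the sample for which this holds. Then

$$\xi':=\|P-P_{D,T_0\circ g_0}\|_{\rm TV}\le\xi+4L/n.$$

*Step 2: an ideal sample.* These two laws have the same marginal $D$. We can therefore couple the second half $(x_i,o_i)$ with an i.i.d. *ideal sample* $(x_i,\tilde o_i)$ from $P_{D,T_0\circ g_0}$, so that $B=\#\{i:o_i\ne\tilde o_i\}$ is binomial with parameters $n,\xi'$. Since $\mathbb Ee^B\le e^{2n\xi'}$, except with probability $e^{-L}\le\delta/4$,

$$B\le2n\xi'+L\le2n\xi+9L.$$

*Step 3: the comparisons.* Put $r=(2n\xi+9L+v)/\rho$. Fix $g\in\mathcal G\setminus\{g_0\}$ and condition on the set of indices with $x_i\in A(g,g_0)$. The ideal examples at these indices are i.i.d. from the scenario $\big(D(\cdot\mid A(g,g_0)),T_0,g_0\big)$. If there are at least $r$ of them, the robustness property fails with probability at most $e^{v-\rho r}\le e^{-L}$.

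Take a union bound over $g$, at a cost of at most $\delta/4$. Since $B\le\rho r$, on the actual data $g_0$ beats every $g$ with $n(g,g_0)\ge r$. Thus $w(\hat h)\le w(g_0)<r$. It follows that $n(\hat h,g_0)<r$, for otherwise $g_0$ would beat $\hat h$ and force $w(\hat h)\ge r$.

*Step 4: generalization.* A binomial variable $V$ with parameters $n,p$ satisfies $\mathbb Ee^{-V}\le e^{-np/2}$. Hence, except with probability $\Pi e^{-L}\le\delta/4$, every $g\in\mathcal G$ satisfies $nD(g\ne g_0)\le2n(g,g_0)+2L$.

On the intersection of the four events,

$$R(\hat h)\le\frac{2r+6L}{n}\le\frac1\rho\left(4\xi+\frac{2v+24L}{n}\right).$$

The lemma follows from $n\ge m/3$ and $L\le5\Lambda$. ∎

*Sufficiency in Theorem 4.2.* We construct robust tests with $v=1$ and $\rho=1/(72\tau)$. For $n<\tau$ the requirement is vacuous. Otherwise, form $k=\lfloor n/\tau\rfloor\ge n/(2\tau)$ disjoint blocks of size $\tau$. Run the test of Definition 4.1 independently on each block and take a majority vote.

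By Hoeffding's inequality, fewer than $5k/12$ votes are wrong, except with probability $e^{-k/72}\le e^{1-\rho n}$. Changing $\rho n\le k/36$ annotations affects at most $k/36$ votes, so the majority stays correct. Lemma 7.1 now gives (2).

For (3), set $\xi=0$ and $M=C\tau/\epsilon$, with $C\ge1$ as in (2). Since $\log(m/d)\le m/(2Md)+\log(2M)$, the right side of (2) is at most $\epsilon$ once $m\ge2M\big(d\log(2ecM)+\log(1/\delta)\big)$.

*Necessity.* Suppose $m_0=m(1/6,1/6)$ is finite. The corresponding learner has expected error at most $1/3$.

To test $h$ against $h'$, run it on $m_0$ examples and evaluate its output at one further instance $x$. Return $h$ if the value is $h(x)$, and $h'$ otherwise. This is correct whenever the prediction at $x$ is correct. Hence $\tau\le m_0+1$.

Next, let $D$ be uniform on a Natarajan-shattered set of size $k$. Fix $T_0$, and draw $h_0$ uniformly from $2^k$ hypotheses that witness the shattering. Given the sample, the label of an unseen point is uniform on two values. The expected error is therefore at least $\frac12(1-m_0/k)$, which forces $k\le3m_0$. ∎

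### 7.3 Proof of Proposition 4.4

In a scenario, the wrong hypothesis has error $1$. By [C3], the value $\inf_TR_{\mathcal O}(T\circ g)$ is therefore smaller by at least $\eta$ for the correct $g$ than for the wrong one. In particular, $\eta\le b$.

We first bound $d$. For any $D,h_0,T_0$, minimizing the empirical annotation risk to within $\eta/12$ gives a hypothesis $h$ with $\eta R(h)\le2Z+\eta/12$. By (5) and Markov's inequality, $Z\le\eta/24$ with probability at least $5/6$ once $n\ge(144Kb/\eta)^2d_\ell$. Thus $m(1/6,1/6)\le Cd_\ell b^2/\eta^2$, and Theorem 4.2 gives the bound on $d$.

Now let the test return the $g\in\{h,h'\}$ with the smaller value of $\inf_T\widehat R_{\mathcal O}(T\circ g)$. Put

$$\rho=\frac{\eta^2}{32b^2},\qquad v=2K^2d_\ell.$$

If $\rho n<v$, there is nothing to prove. Otherwise (5) gives $\mathbb EZ\le\eta/8$, and McDiarmid's inequality gives $Z\le\eta/4$ except with probability $e^{-\rho n}$.

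Changing $\rho n$ annotations moves each empirical risk by at most $b\rho\le\eta/32$. Each of the two empirical infima then differs from its population value by less than $\eta/2$, so the test is correct. The tests are therefore $(v,\rho)$-robust, and Lemma 7.1 gives (4). ∎

### 7.4 Proof of Proposition 4.6

*The problem.* Let $\mathcal X=[d]\times\{1,2,\dots\}$ and $\mathcal Y=\{0,\dots,c-1\}$. Let $\mathcal H$ consist of the functions with at most one nonzero value in each of the $d$ rows. Its Natarajan dimension is $d$.

Let $\mathcal O=\{\pm1\}^{\mathcal Y}$, and let the only transition send label $y$ to $p_y(o)=2^{-c}(1+\theta o_y)$. This is a noisy superset annotation. Bounding KL divergence by $\chi^2$ divergence, we have for $y\ne y'$

$$\mathrm{KL}(p_y\|p_{y'})\le2^{-c}\sum_o\frac{\theta^2(o_y-o_{y'})^2}{1+\theta o_{y'}}\le4\theta^2.$$

*Its parameters.* On $A(h,h')$, the statistic $o_{h(x)}-o_{h'(x)}\in[-2,2]$ has mean $\theta$ under $h$ and $-\theta$ under $h'$. The sign of its sum over $n$ examples errs with probability at most $e^{-n\theta^2/8}$. So $\tau\le\lceil9/\theta^2\rceil\le10/\theta^2$.

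The loss $\mathbf 1\{o_{h(x)}=-1\}$ has excess risk $\theta R(h)/2$. A set shattered by these losses uses at most one instance in each row, because no hypothesis differs from zero at two such instances. It has at most $\log_2c$ elements with any given instance. Hence $d_\ell\le d\log_2c$.

*The dimension term.* Let $q=\lfloor1/(4\epsilon)\rfloor$ and $M=q(c-1)\ge2^{16}$. Let $D$ be uniform on $[d]\times[q]$. Draw $h_0$ uniformly from the $M^d$ hypotheses that have a nonzero value in each row of this set. Comparing with the law under the zero hypothesis gives $I\le4m\theta^2/q$.

If two such hypotheses are within $\epsilon$ of the same classifier, they differ on at most $2\epsilon dq\le d/2$ points. They therefore coincide on at least $d/2$ rows. So each output succeeds on a set of prior mass at most $2^dM^{-d/2}\le M^{-d/4}$. By (F4), success with probability at least $1/2$ requires

$$\frac12\le\frac{16m\theta^2}{qd\log M}+\frac14.$$

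Since $q\ge1/(8\epsilon)$ and $M\ge\sqrt{c/\epsilon}$, we get $m\ge d\log(c/\epsilon)/(1024\,\theta^2\epsilon)$.

*The confidence term.* Take the zero hypothesis and a hypothesis that differs from it at a single point, of mass $3\epsilon$. No output is within $\epsilon$ of both. By (F5), $2\delta\ge\frac12e^{-12m\epsilon\theta^2}$. For $\delta\le1/16$ this gives $m\ge\log(1/\delta)/(24\,\theta^2\epsilon)$. Averaging the two lower bounds proves the proposition. ∎

### 7.5 Proof of Theorem 5.2

By Theorem 4.2, it suffices to prove the two numbered statements.

*Statement 1.* Write $\gamma=\gamma_N\in(0,2]$ and fix a pair $(h,h')$. Given $x_1,\dots,x_n\in A(h,h')$, let $\widehat D$ be their empirical distribution. Using only these instances, choose a longest list of contrasts $\Delta_1,\dots,\Delta_k$ such that

$$\langle\Delta_a,\Delta_{a'}\rangle_{\widehat D}<\gamma\qquad\text{for all }a\ne a'.$$

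By the definition of $\gamma_N$, we have $1\le k<N$. Since the list cannot be extended, every contrast $\Delta$ satisfies $\langle\Delta_a,\Delta\rangle_{\widehat D}\ge\gamma$ for some $a$.

For an induced hypothesis $f$, define

$$W(f)=\max_{a\le k}\left|\frac1n\sum_{i=1}^n\Delta_a(x_i,o_i)-\langle\Delta_a,f\rangle_{\widehat D}\right|.$$

The triangle inequality gives $W(T\circ h)+W(T'\circ h')\ge\gamma$ for all $T,T'$ and all annotations. Let the test return $h$ if $W(T\circ h)<\gamma/2$ for some $T$, and $h'$ otherwise. It is correct whenever the true induced hypothesis $f_0$ has $W(f_0)<\gamma/2$.

Given the instances, the variables $\Delta_a(x_i,o_i)\in[-1,1]$ are independent, and their average has mean $\langle\Delta_a,f_0\rangle_{\widehat D}$. By Hoeffding's inequality, $W(f_0)<\gamma/4$ except with probability $2Ne^{-n\gamma^2/32}$.

Put $\rho=\gamma^2/32$. Changing $\rho n$ annotations leaves the list unchanged and moves $W(f_0)$ by at most $2\rho\le\gamma/8$. So the tests are $(\log(2N),\rho)$-robust. The bound on $\tau$ follows by making the failure probability at most $1/3$. The error bound follows from Lemma 7.1.

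*Statement 2.* From an arbitrary test we extract one function that correlates with many contrasts. Put

$$n=\tau,\qquad\beta=\frac1{6n},\qquad N=\frac{4s^n}{\beta^3}=864\,n^3s^n.$$

Fix a pair $(h,h')$, a finitely supported $D$ on $A(h,h')$, and contrasts $\Delta_a=T_a\circ h-T_a'\circ h'$ for $a\le N$. Write $P_a=P_{D,T_a\circ h}$ and $Q_a=P_{D,T'_a\circ h'}$.

Let $\phi\in[0,1]$ be the probability, as a function of the $n$ examples, that the test of Definition 4.1 returns $h$. Telescoping gives, for every $a$,

$$\frac13\le\int\phi\,d(P_a^n-Q_a^n)=\sum_{i=1}^n\int\phi\,d\big(P_a^{i-1}\otimes(P_a-Q_a)\otimes Q_a^{n-i}\big).\tag{6}$$

For $\omega=(i,(x_j)_{j\ne i})$ and $z=(o_j)_{j\ne i}$, let $u_{\omega,z}(x,o)$ be the value of $\phi$ with $(x,o)$ in position $i$ and $(x_j,o_j)$ in the other positions. The $i$-th term of (6) is an average of $\langle u_{\omega,z},\Delta_a\rangle_D$. In this average the $x_j$ are i.i.d. from $D$, and only the conditional law of $z$ depends on $a$.

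Draw $\omega$ with $i$ uniform and the $x_j$ i.i.d. from $D$. Bounding the average over $z$ by a maximum, we obtain

$$\mathbb E_\omega\max_z\langle u_{\omega,z},\Delta_a\rangle_D\ge\frac1{3n}=2\beta\qquad\text{for every }a.$$

Each inner product is a difference of two means of a $[0,1]$-valued function, so it is at most $1$. Hence, for each $a$, the maximum is at least $\beta$ with probability at least $\beta$. Because the law of $\omega$ does not depend on $a$, some fixed $\omega$ achieves this for at least $\beta N$ indices.

There are only $s^{n-1}$ values of $z$. So a single function $u=u_{\omega,z}$ satisfies $\langle u,\Delta_a\rangle_D\ge\beta$ for all $a$ in a set $J$ with

$$|J|\ge\beta N/s^{n-1}=4s/\beta^2.$$

Let $\Gamma=\max_{a\ne a'}\langle\Delta_a,\Delta_{a'}\rangle_D$. Since $\|u\|_D^2\le s$ and $\|\Delta_a\|_D^2\le2$, the Cauchy–Schwarz inequality gives

$$\frac{\beta^2}s\le\Big\|\frac1{|J|}\sum_{a\in J}\Delta_a\Big\|_D^2\le\frac2{|J|}+\max\{\Gamma,0\}\le\frac{\beta^2}{2s}+\max\{\Gamma,0\}.$$

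Thus $\Gamma\ge\beta^2/(2s)=1/(72s\tau^2)$. The pair, the distribution and the contrasts were arbitrary, so the same bound holds for $\gamma_N$. ∎

### 7.6 Proof of Proposition 5.3

For $t\in(0,1]$, the set $\{f\ge t\}$ is the complement of $\{-\log f>-\log t\}$. As $f$ ranges over the induced hypotheses, these sets therefore have VC dimension at most $d_\ell$. Moreover, $f$ is uniformly within $1/k$ of $\frac1k\sum_{j=1}^k\mathbf 1\{f\ge j/k\}$.

Apply (F3) at each of the $k$ levels, under the product of $D$ and the uniform law on $\mathcal O$. For every $\alpha>0$ this gives a finite number $M(\alpha)$, independent of $D$, such that the induced hypotheses split into at most $M(\alpha)$ parts of $\|\cdot\|_D$-diameter at most $\alpha$.

Let $D$ be supported on $A(h,h')$. Among any $M(\alpha)^2+1$ contrasts of $(h,h')$, two are within distance $2\alpha$. These two satisfy

$$\langle\Delta,\Delta'\rangle_D=\tfrac12\big(\|\Delta\|_D^2+\|\Delta'\|_D^2-\|\Delta-\Delta'\|_D^2\big)\ge\gamma_\star-2\alpha^2.$$

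Hence $\gamma_N\to\gamma_\star$.

By Theorem 5.2, it remains to show that $\gamma_\star>0$ implies $d<\infty$. Let $D$ be uniform on a Natarajan-shattered set of size $n$. A Hamming ball of radius $n/4$ occupies at most a fraction $e^{-n/8}$ of the cube. Greedy selection therefore gives at least $e^{n/8}$ hypotheses that pairwise differ on at least $n/4$ of the points. For any fixed $T$, their induced hypotheses are pairwise at distance at least $\sqrt{\gamma_\star}/2$. So $e^{n/8}\le M(\sqrt{\gamma_\star}/3)$, which bounds $n$. ∎

### 7.7 Proof of Proposition 5.6

Suppose such a loss exists, with values in $[0,b]$. Write $\ell_T(x,o)=\ell(0,T,(x,o))$. For a law $P$ of $(X,O)$, define

$$F(P)=\inf_T\mathbb E_P\,\ell_T(X,O),\qquad F_x(P)=\inf_T\mathbb E_P\,\ell(h_x(X),T,(X,O)).$$

These functions are concave, and they are Lipschitz in total variation.

Let $P_\sigma$ be the law under the zero hypothesis and $T_\sigma$. Let $\sigma^x$ be $\sigma$ with coordinate $x$ flipped. The law under $h_x$ and $T_\sigma$ is then $Q_{\sigma,x}=\frac12(P_\sigma+P_{\sigma^x})$.

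Condition [C3] for the zero hypothesis and $T_\sigma$ says that

$$\eta(\sigma):=\inf_x\frac{F_x(P_\sigma)-F(P_\sigma)}{D(x)}>0.$$

This function is at most $b$. It is measurable, being a countable infimum of functions that are continuous in the product topology. Draw $\sigma$ uniformly, and put $\bar\eta=\mathbb E\,\eta(\sigma)>0$.

Condition [C3] for $(h_x,T_\sigma)$, followed by concavity, gives

$$F(Q_{\sigma,x})\ge F_x(Q_{\sigma,x})\ge\tfrac12\big(F_x(P_\sigma)+F_x(P_{\sigma^x})\big).$$

Since $\sigma^x$ is also uniform,

$$\mathbb E\big[F(Q_{\sigma,x})-F(P_\sigma)\big]\ge\bar\eta\,D(x)\qquad\text{for every }x.\tag{7}$$

On the other hand, fix $\sigma$ and let $T$ attain $F(P_\sigma)$ to within $\alpha$. Using this same $T$ under every $Q_{\sigma,x}$ gives

$$F(Q_{\sigma,x})-F(P_\sigma)\le\alpha+\tfrac12D(x)\big(\ell_T(x,-\sigma_x)-\ell_T(x,\sigma_x)\big).$$

Divide by $D(x)$, sum over $x\le n$, bound the result by the supremum over $T$, and let $\alpha\to0$. This yields

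$$\sum_{x\le n}\frac{F(Q_{\sigma,x})-F(P_\sigma)}{D(x)}\le\frac12\sup_T\sum_{x\le n}\sigma_x\big(\ell_T(x,-1)-\ell_T(x,+1)\big).$$

Now take expectations. By (7) and (5), $n\bar\eta\le Kb\sqrt{d_\ell n}$ for every $n$, which is impossible. ∎
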